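\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\defeq}{\stackrel{\Delta}{=}}
\newcommand{\F}{\mathbb F_2}
\newcommand{\CX}{\operatorname{CX}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\title{Stabilizer-State Distribution in Quantum Switch Networks:\\ Minimum Memory and the Memory--Gate Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the memory and the two-qubit gates that a quantum switch needs to distribute a stabilizer state among $n$ single-qubit users whose Bell links succeed in an unknown order. Hu \emph{et al.} recently showed that the minimum persistent memory for exact distribution of a graph state is a cut-rank, and attained it online in $O(n^4)$ classical time. Their result does not cover mixed targets, and it does not determine how many gates a memory-optimal switch must apply.

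We determine the minimum persistent memory for every stabilizer state, pure or mixed, and show that no error below $1/2$ in trace distance reduces it. One online protocol attains this minimum at every stage, with at most $n^2/4$ CX gates and $O(n^3)$ classical time. We then find the cost of saving memory. If the switch may keep $s$ qubits above the minimum and knows the next $\ell$ arrivals, then the optimal number of two-qubit gates for a worst-case stabilizer target is
\[
\Theta\!\left(\frac{n^2}{\min\{s+\ell+1,\ \log n\}}\right).
\]
An exact Clifford protocol gives the upper bound. The lower bound holds for graph states and uniformly random arrival orders, even with arbitrary two-qubit gates and error $1/4$. The construction also generates any connected photonic graph state, in a prescribed emission order requiring $r\ge2$ emitters, with $r$ emitters and $O(nr/\log r)$ emitter--emitter gates.
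\end{abstract}

\section{Introduction}
A quantum switch turns Bell pairs, shared separately with $n$ remote users, into a multipartite state of those users. The links succeed at different times, so the switch has to store quantum information while it waits. Stored qubits decohere, and the two-qubit gates that process them are noisy. Both resources therefore limit the quality of the distributed state.

The \emph{Factory} protocol \cite{avis} stores every Bell-pair half until the last link succeeds, and \emph{Piecemaker} \cite{piecemaker} releases some halves earlier. Recently, Hu \emph{et al.} \cite{hu} found the minimum memory for exact distribution of a graph state. Once the users in a set $A$ have arrived, it is the cut-rank of $A$. Their protocol attains this value at every stage without knowing the future arrivals, and runs in $O(n^4)$ classical time.

Two questions remain. The first concerns tasks that prescribe only some stabilizer constraints, such as sharing a state in the code space of a stabilizer code. The natural target is then a mixed stabilizer state. Fixing a pure state in the code space can cost $n/4$ stored qubits at a stage where none are needed, as we show in Section~\ref{sec:example}. The second question is whether minimum memory is compatible with a minimum gate count. Without a memory constraint, $O(n^2/\log n)$ gates prepare any stabilizer state \cite{pmh,ag}. Kumabe \emph{et al.} \cite{kumabe} prove that $O(nr)$ two-qubit Clifford gates suffice for graphs of rank-width $r$, and that some such graphs need $\Omega(nr/\log n)$. For a known emission order, Li \emph{et al.} \cite{li} generate photonic graph states with the minimum number $r$ of emitters and $O(nr)$ gates. None of these results shows that a memory constraint forces additional gates.

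This paper answers both questions and makes the following contributions.
\begin{itemize}
\item For every pure or mixed stabilizer target, we show that the minimum persistent memory after $A$ has arrived is $e_A$, half the rank of the commutation matrix of the generators restricted to $A$. The lower bound holds for every error below $1/2$ (Theorem~\ref{thm:memory}). An exact online protocol attains it at all stages, with at most $n^2/4$ CX gates and $O(n^3)$ classical time (Theorem~\ref{thm:online}). For graph states, $e_A$ is the cut-rank, so this extends the characterization in \cite{hu} and improves its running time by a factor of $n$.

\item We determine the memory--gate tradeoff up to constant factors (Theorems~\ref{thm:block} and~\ref{thm:gates}). Consider targets with $e_A\le r$ for all $A$, where $n^\alpha\le r\le n/2$ for a fixed $\alpha\in(0,1)$. With $s$ spare qubits and knowledge of the next $\ell$ arrivals, the worst such target costs $\Theta(nr/\min\{s+\ell+1,\log n\})$ two-qubit gates. In particular, memory-optimal online distribution costs a factor $\Theta(\log n)$ more gates in the worst case than unconstrained distribution.

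\item For connected photonic graph states that require $r\ge2$ emitters, we reduce the $O(nr)$ bound of \cite{li} to $O(nr/\log r)$ emitter--emitter gates without adding an emitter (Corollary~\ref{cor:emitter}).
\end{itemize}

Several ingredients come from earlier work. The quantity $e_A$ counts the Bell pairs in the bipartite normal form of a stabilizer state \cite{ap}; see \cite{wb} for the rank formula. Theorem~\ref{thm:memory} combines this with the fidelity bound of Terhal and Horodecki \cite{th}. The new point about memory is that all these single-cut bounds can be met simultaneously and online. We take the notion of a mirror from \cite{hu}, and the idea of merging equal columns from Patel, Markov and Hayes \cite{pmh}. The gate lower bound adapts the erasure argument of G\'al and Miltersen for classical succinct data structures \cite{gm}. To apply it to a quantum memory, we use the method of K\"onig and Terhal \cite{kt}, which builds on \cite{bk}.

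\textit{Notation:} Logarithms have base two. We write $V\defeq\{1,\ldots,n\}$ and $\bar A\defeq V\setminus A$. The Hamming weight of a binary vector $x$ is $|x|$, and $\varphi_A$ is the reduced state of $\ket\varphi$ on $A$. Pauli operators on $q$ qubits, taken modulo phase, form the space $\F^{2q}$, whose nondegenerate symplectic form records anticommutation.

\section{Problem Formulation}
\subsection{Quantum Network Model}
We use the network of \cite{hu}. Each user $v\in V$ has one qubit $u_v$. User $v$ \emph{arrives} when its link succeeds and supplies a Bell pair $\ket{\Phi^+}_{u_vm_v}$, with $m_v$ at the switch. Each link supplies one pair. The arrival order is $\pi=(\pi_1,\ldots,\pi_n)$, with ties broken arbitrarily, and $A_k\defeq\{\pi_1,\ldots,\pi_k\}$. The \emph{persistent memory} after $A_k$ consists of all qubits that the switch holds while waiting for the next arrival. Any two switch qubits can interact, and classical communication and randomness are free.

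Our constructions are \emph{Clifford protocols}: they use CX gates at the switch, single-qubit Clifford gates and single-qubit Pauli measurements. Our lower bounds hold for \emph{general protocols}. In these, the switch may create and discard qubits and apply arbitrary one- and two-qubit unitaries and single-qubit projective measurements. Each user may apply arbitrary unitaries and projective measurements to its qubit. All operations may be adaptive, and the temporary workspace of the switch is unlimited.

\begin{definition}[Stabilizer state]
Let $S$ be generated by $d\le n$ independent commuting Hermitian Pauli operators $g_1,\ldots,g_d$, with $-I\notin S$. Let $\Pi_S$ project onto their joint $+1$ eigenspace, the code space. The stabilizer state of $S$ is $\rho_S\defeq\Pi_S/2^{n-d}$.
\end{definition}

The output $\sigma$ of a protocol is the final state of the users, averaged over random choices and measurement outcomes. The protocol has \emph{error} at most $\epsilon$ if $\frac12\|\sigma-\rho_S\|_1\le\epsilon$ for every arrival order. It is \emph{exact} if $\epsilon=0$.

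\begin{definition}
Write $g_i=\pm\bigotimes_v g_{i,v}$ with $g_{i,v}\in\{I,X,Y,Z\}$, and let $g_{i,A}\defeq\bigotimes_{v\in A}g_{i,v}$. Let $\Omega_A\in\F^{d\times d}$ have entry $(i,j)$ equal to $1$ exactly when $g_{i,A}$ and $g_{j,A}$ anticommute. Set
\begin{align}
e_A\defeq\tfrac12\rank_{\F}\Omega_A .
\end{align}
The width of the target is $\max_{A\subseteq V}e_A$.
\end{definition}

The matrix $\Omega_A$ is alternating, so $e_A$ is an integer. It is a sum of one matrix of rank at most two for each user in $A$, and $\Omega_V=0$. Hence
\begin{align}\label{eq:lipschitz}
|e_{A\cup\{v\}}-e_A|\le1,\qquad e_A\le\min\{|A|,|\bar A|\}.
\end{align}
For the standard generators of a graph state with adjacency matrix $\Gamma$,
\begin{align}
\Omega_A=\begin{bmatrix}0&\Gamma[A,\bar A]\\ \Gamma[\bar A,A]&0\end{bmatrix},
\end{align}
so $e_A$ is the cut-rank. Every pure stabilizer state is local-Clifford equivalent to a graph state and has Schmidt rank $2^{e_A}$ across $A|\bar A$ \cite{hu}.

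\begin{definition}
A protocol has slack $s$ if its persistent memory after $A_k$ never exceeds $e_{A_k}+s$ qubits. It has lookahead $\ell$ if, while processing arrival $k$, its knowledge of the order is limited to $\pi_1,\ldots,\pi_{\min\{k+\ell,n\}}$. It is online if $\ell=0$.
\end{definition}

\subsection{Existing Protocols}
Factory prepares the whole target after the last arrival. It can use $O(n^2/\log n)$ gates, but it stores $k$ qubits after $A_k$ for every $k<n$. The protocol of \cite{hu} is online and has zero slack for pure stabilizer targets, and it never stores more than Piecemaker. It keeps a minimal purification of the target's reduced state on the arrived users and restores a canonical form after each arrival. For mixed targets, such a purification can be much larger than $e_A$. We will instead maintain only the stabilizer constraints.

\section{Minimum Memory at the Switch}\label{sec:memory}
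In the lower bounds, we discard all switch qubits at the end and measure every discarded qubit in the computational basis. This does not change the output. A \emph{history} lists the arrivals known so far, the random choices and the measurement outcomes. A \emph{branch} is a complete history. Conditioned on a history, the joint state is pure.

If $\ket\omega$ and $\ket\varphi$ are unit vectors and $P$ is a projector on $A$ with $P\ket\omega=\ket\omega$, then the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:support}
|\braket{\varphi|\omega}|^2\le\Tr(P\varphi_A)\le\rank(P)\,\|\varphi_A\|_\infty .
\end{align}
We can always choose $P$ with rank equal to the Schmidt rank of $\ket\omega$ across $A|\bar A$.

\begin{theorem}\label{thm:memory}
Fix a stabilizer target $\rho_S$ and an arrival order with $A_k=A$. If a general protocol holds at most $q$ persistent qubits after $A$, then its output satisfies
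\begin{align}
\Tr(\Pi_S\sigma)\le2^{q-e_A}.
\end{align}
In particular, error below $1/2$ requires $q\ge e_A$.
\end{theorem}

\begin{proof}
By the normal form of an alternating matrix, $S$ contains $2e_A$ elements whose restrictions to $A$ have the commutation relations of $X_j,Z_j$, $j=1,\ldots,e_A$. Since $S$ is abelian, so do their restrictions to $\bar A$. After a change of basis on each side, these elements become $X_j\otimes X_j$ and $Z_j\otimes Z_j$. Every unit vector $\ket\varphi$ in the code space is then a tensor product of $e_A$ Bell pairs with another state. Thus $\|\varphi_A\|_\infty\le2^{-e_A}$.

After $A$ has arrived, every history has Schmidt rank at most $2^q$ between $A$ and the rest of the network. Along a branch, each later operation acts on one side of this cut. The final state $\ket\omega$ therefore also has Schmidt rank at most $2^q$. If $\Pi_S\ket\omega\ne0$, apply \eqref{eq:support} with $\ket\varphi$ proportional to $\Pi_S\ket\omega$. This gives $\bra\omega\Pi_S\ket\omega\le2^{q-e_A}$, and we average over branches. The last claim follows from $\frac12\|\sigma-\rho_S\|_1\ge1-\Tr(\Pi_S\sigma)$.
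\end{proof}

The threshold $1/2$ cannot be raised. The uniform mixture of $\ket{00}$ and $\ket{11}$ needs no memory and is at distance $1/2$ from a Bell pair.

\section{Achieving the Memory Bound via Mirrors and Releases}
\subsection{Mirrors and Releases}
Let $A$ be the set of processed users, $E$ the switch register and $\ket\Psi_{AE}$ their joint state. For each generator $g_i$, the switch records a signed Hermitian Pauli operator $\tilde g_i$ on $E$, its \emph{mirror}, such that
\begin{align}\label{eq:invariant}
(g_{i,A}\otimes\tilde g_i)\ket\Psi=\ket\Psi,\qquad i=1,\ldots,d.
\end{align}
Initially $A=E=\emptyset$ and $\tilde g_i=1$. Modulo phase, we extend $g\mapsto\tilde g$ linearly to $S$. A Clifford gate on $E$ preserves \eqref{eq:invariant} if we conjugate the mirrors by it. An arrival also preserves \eqref{eq:invariant} if we add $m_v$ to $E$ and set
\begin{align}\label{eq:arrival}
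\tilde g_i\leftarrow\tilde g_i\otimes(g_{i,v}^T)_{m_v},
\end{align}
because $Q\otimes Q^T$ stabilizes $\ket{\Phi^+}$ for $Q\in\{I,X,Y,Z\}$.

Let $\mathcal N$ be the space of Pauli operators on $E$, modulo phase, that commute with all mirrors. It tells the switch whether a qubit can be released.

\begin{lemma}\label{lem:release}
Assume \eqref{eq:invariant}.
\begin{enumerate}
\item If $M\in\mathcal N$ and $M\ne I$, the switch can release one qubit while preserving \eqref{eq:invariant}. It acts only on $\supp(M)$ and uses $|\supp(M)|-1$ CX gates.
\item If $\mathcal N=\{I\}$, the mirrors span $\F^{2|E|}$ and $|E|=e_A$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, use single-qubit Cliffords to turn every nonidentity factor of $M$ into $X$. Choose $p\in\supp(M)$ and apply $\CX_{p\to j}$ for each other $j\in\supp(M)$. This maps $M$ to $X_p$. Each mirror now commutes with $X_p$, so it has the form $X_p^{a_i}\otimes P_i$. Measure $X_p$, with outcome $\xi\in\{\pm1\}$, and release $p$. The measurement commutes with all operators in \eqref{eq:invariant}. Hence the invariant holds with the new mirrors $\xi^{a_i}P_i$.

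For the second claim, the span of the mirrors has trivial symplectic complement, so it is the whole space. Their commutation matrix therefore has rank $2|E|$. The Pauli operators in \eqref{eq:invariant} stabilize a common state and thus commute. It follows that this commutation matrix equals $\Omega_A$.
\end{proof}

\subsection{The Online Protocol}
Algorithm~\ref{alg:online} releases qubits for as long as Lemma~\ref{lem:release} allows. This rule replaces the three transitions of \cite{hu} and needs no canonical form. The users' corrections are postponed until the end.

\begin{algorithm}[ht]
\caption{Distribution of a Stabilizer State with Minimum Memory}\label{alg:online}
\begin{algorithmic}[1]
\State Set $A=E=\emptyset$ and $\tilde g_i=1$ for all $i$.
\For{each arriving user $v$}
\State Add $v$ to $A$, add $m_v$ to $E$, and update the mirrors by \eqref{eq:arrival}.
\While{$\mathcal N$ contains some $M\ne I$}
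\State Use $M$ to release a qubit as in Lemma~\ref{lem:release}.
\EndWhile
\EndFor
\State Read the eigenvalue of each $g_i$ from the scalar $\tilde g_i\in\{\pm1\}$.
\State Choose a uniformly random Pauli operator among those that anticommute with exactly the generators of eigenvalue $-1$. Each user applies its factor.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:online}
For every pure or mixed stabilizer target and every arrival order, Algorithm~\ref{alg:online} outputs $\rho_S$ exactly and holds exactly $e_{A_k}$ persistent qubits after each $A_k$. It uses no ancillas, $O(n^3)$ classical time, and at most
\begin{align}
\sum_{k=1}^{n-1}e_{A_k}\le\frac{n^2}{4}
\end{align}
CX gates.
\end{theorem}

\begin{proof}
Each pass through the inner loop removes a qubit. When the loop ends, Lemma~\ref{lem:release} gives $|E|=e_A$. In particular, $E$ is empty after the last arrival, and \eqref{eq:invariant} determines the eigenvalue of every generator.

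A correcting Pauli operator exists because the generators are independent. After the correction, every element of $S$ has expectation $1$. The correction is uniform in a coset of the Pauli normalizer of $S$, so $\sigma$ is invariant under conjugation by this normalizer. Every Hermitian Pauli operator outside $\pm S$ anticommutes with some element of the normalizer and therefore has expectation $0$. Thus $\sigma=2^{-n}\sum_{g\in S}g=\rho_S$.

A release that takes $|E|$ from $j+1$ to $j$ costs at most $j$ CX gates. Since $|E|$ starts and ends at zero, there are as many such releases as arrivals that take $|E|$ from $j$ to $j+1$. Arrival $k+1$ starts from $j=e_{A_k}$. This gives the stated sum, which is at most $n^2/4$ by \eqref{eq:lipschitz}. The running time is established in Appendix~\ref{app:time}.
\end{proof}

\subsection{Saving Gates with Spare Memory or Lookahead}
A release is expensive when $M$ has large support. If the next $b$ users are known, one change of basis confines all their releases to a small part of the register.

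\begin{lemma}\label{lem:concentrate}
Suppose that \eqref{eq:invariant} holds with $\mathcal N=\{I\}$, and let $B\subseteq\bar A$ have at most $b$ users. With at most $2|E|$ CX gates, the switch can obtain a subset $F\subseteq E$ with $|E\setminus F|\le2\cdot16^b$ and the following property:
\begin{quote}
$(*)$ Modulo phase, every Pauli operator supported on $F$ is the mirror of an element of $S$ that acts trivially on $B$.
\end{quote}
\end{lemma}

\begin{proof}
Acting trivially on $B$ imposes at most $2b$ linear conditions on $S$. The mirror map is onto, so the mirrors of these elements form a subspace $\mathcal W\subseteq\F^{2|E|}$ of codimension at most $2b$. Let $M_1,\ldots,M_{2b}$ span its symplectic complement. The \emph{type} of a qubit is the list of the factors of $M_1,\ldots,M_{2b}$ on that qubit. There are at most $16^b$ types.

Whenever three qubits, labeled $1,2,3$, have the same nonidentity type, apply $\CX_{1\to2}$, $\CX_{1\to3}$, $\CX_{2\to1}$ and $\CX_{3\to1}$ in this order. The circuit maps $XXX$ to $XII$ and $ZZZ$ to $ZII$. Thus four gates give two more qubits the identity type. The process ends after at most $2|E|$ gates, with at most two qubits of each nonidentity type. Let $F$ be the set of qubits of identity type. Every Pauli operator on $F$ commutes with the transformed $M_j$, and so lies in the transformed $\mathcal W$.
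\end{proof}

\begin{theorem}\label{thm:block}
Given integers $2\le r\le n/2$ and $s,\ell\ge0$, every stabilizer target of width at most $r$ has an exact Clifford protocol with slack $s$ and lookahead $\ell$ that, for every arrival order, uses
\begin{align}
O\!\left(\frac{nr}{\min\{s+\ell+1,\ \log r\}}\right)
\end{align}
CX gates and $O(n^3)$ classical time.
\end{theorem}

\begin{proof}
Divide the arrivals into consecutive blocks of length
\begin{align}
b\defeq\min\left\{1+\max\{\lfloor s/2\rfloor,\ell\},\ \left\lceil\tfrac18\log r\right\rceil\right\},
\end{align}
with the last block possibly shorter. If $b-1\le\ell$, the switch knows a block $B$ when its first user arrives. Otherwise $b-1\le s/2$, and the switch stores the halves unprocessed until the block is complete. With $j\le b-1$ halves waiting after $A_k$, it holds
$e_{A_k}+j\le e_{A_{k+j}}+2j\le e_{A_{k+j}}+s$
qubits, by \eqref{eq:lipschitz}.

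In both cases, the switch applies Lemma~\ref{lem:concentrate} to $B$ and then processes $B$ by Algorithm~\ref{alg:online}. Arrivals from $B$ preserve $(*)$. While $(*)$ holds, every $M\in\mathcal N$ commutes with all Pauli operators on $F$, and hence acts trivially on $F$. The corresponding release acts outside $F$ and preserves $(*)$ as well.

Each of the $n$ releases therefore costs at most $2\cdot16^b+b$ gates. The total is at most
\begin{align}
2r\lceil n/b\rceil+n(2\cdot16^b+b)=O(nr/b+n\sqrt r),
\end{align}
since $16^b\le16\sqrt r$. This is the claimed bound. Correctness follows as in Theorem~\ref{thm:online}, and Appendix~\ref{app:time} gives the running time.
\end{proof}

\subsection{Sequential Graph-State Generation}
In the model of \cite{li}, each photon is emitted by one CX gate from an emitter and afterwards receives only single-qubit gates. Clifford gates and Pauli measurements are allowed on the emitters. For a fixed emission order, the minimum number of emitters is $\max_ke_{A_k}$.

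\begin{corollary}\label{cor:emitter}
For a connected graph and an emission order with $r\defeq\max_ke_{A_k}\ge2$, the graph state can be generated with $r$ emitters and $O(nr/\log r)$ emitter--emitter CX gates.
\end{corollary}

\begin{proof}
We use the emission step of \cite[Section~4.4]{hu}. Its input is a stabilizer purification of the target's reduced state on the emitted photons $A$, with $e_A$ active emitters. Its output is such a purification for $A\cup\{p\}$. The step either activates a fresh emitter, or moves onto one emitter the mirrors of one or two elements of $S$ supported on $A\cup\{p\}$. When there are two mirrors, they anticommute. All its remaining operations involve only that emitter and $p$. We omit the subsequent canonicalization, since mirrors exist for every minimal stabilizer purification \cite[Lemma~4]{hu}.

The mirrors have commutation matrix $\Omega_A$, so they span $\F^{2e_A}$. We can thus apply Lemma~\ref{lem:concentrate} before each block $B$ of $b=\lceil\frac18\log r\rceil$ photons. Let $p\in B$ be the next photon, let $g\in S$ be supported on $A\cup\{p\}$, and let $g'\in S$ act trivially on $B$. The restrictions of $g$ and $g'$ to $A$ commute, so their mirrors commute. By $(*)$, the mirror of $g$ acts trivially on $F$.

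Each step can therefore be performed outside $F$, which preserves $(*)$. It involves $w\le2\cdot16^b+b=O(\sqrt r)$ emitters. One Pauli operator, or an anticommuting pair, on $w$ qubits can be moved onto one qubit with $O(w)$ gates by one step of symplectic elimination. The total is $O(nr/b+n\sqrt r)$.
\end{proof}

\section{Minimum Number of Gates at the Switch}
We now show that Theorem~\ref{thm:block} is optimal up to a constant factor when $r$ is at least a fixed positive power of $n$.

\begin{theorem}\label{thm:gates}
Fix $\alpha\in(0,1)$. For all sufficiently large $n$ and all integers $n^\alpha\le r\le n/2$ and $s,\ell\ge0$, there is a graph state of width at most $r$ with the following property. Under a uniformly random arrival order, every general protocol with slack $s$, lookahead $\ell$ and error at most $1/4$ uses
\begin{align}
\Omega\!\left(\frac{nr}{\min\{s+\ell+1,\ \log n\}}\right)
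\end{align}
two-qubit gates in expectation.
\end{theorem}

The hard target encodes an $r$-bit message, and each arrival asks the switch for one parity of that message. A switch that uses few gates during a run of arrivals leaves most of its qubits untouched. It would then retain some ability to produce these parities after a few qubits were erased. Once many more than $s$ qubits are erased, this contradicts a bound on guessing. The main difficulty is that the users may choose their local bases at the very end, so the message is not yet defined when the erasure occurs. Lemma~\ref{lem:list} resolves this by reducing their choices to a short list.

\subsection{Code States and Good Branches}
Replacing $r$ by $\min\{r,\lfloor n/100\rfloor\}$, we assume $n^\alpha\le r\le n/100$. For an injective linear map $c:\F^r\to\F^n$, define
\begin{align}
\ket{\psi_c}\defeq2^{-r/2}\sum_{y\in\F^r}\ket{c(y)}.
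\end{align}
This is a stabilizer state with Schmidt rank at most $2^r$ across every cut, so its width is at most $r$. Local Cliffords change neither $e_A$ nor the gate count. It therefore suffices to find a hard state of this form.

Call a branch \emph{good} if its output has squared overlap at least $2/3$ with the target. Error at most $1/4$ implies an average squared overlap of at least $3/4$. By Markov's inequality,
\begin{align}\label{eq:good}
\Pr[\text{good}]\ge1/4.
\end{align}

The following bound settles the case $s+\ell+1\ge\log n$. It extends the counting bound of \cite{kumabe} to approximate non-Clifford protocols and is proved in Appendix~\ref{app:count}.

\begin{lemma}\label{lem:count}
For some $c$, every general protocol for $\ket{\psi_c}$ with error at most $1/4$ uses $\Omega(nr/\log n)$ two-qubit gates in expectation, whatever its slack and lookahead.
\end{lemma}

For the rest of this section, assume $s+\ell+1<\log n$ and that $n$ is large. Fix $c$ such that
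\begin{align}\label{eq:distance}
|c(y)|\ge0.4n\qquad\text{for all }y\ne0.
\end{align}
By Hoeffding's inequality \cite{hoeffding}, a random linear map fails this condition with probability at most $2^re^{-0.02n}<1$. Replace each identically zero coordinate of $c$ by a nonzero linear function, which preserves \eqref{eq:distance}. Write $\ket\psi=\ket{\psi_c}$, and let $c_B(y)$ be the restriction of $c(y)$ to $B$. For $|B|\le n/5$, the map $c_{\bar B}$ is injective, and so
\begin{align}\label{eq:marginal}
\psi_B=2^{-r}\sum_y\ket{c_B(y)}\!\bra{c_B(y)}.
\end{align}

Each user's marginal is $I/2$. If an arrived user measures its qubit, that qubit stays unentangled, and \eqref{eq:support} shows that the branch is not good. We abandon any branch just before such a measurement, let the switch discard all present and future qubits, and count the branch as not good. This leaves the good branches unchanged. The users now apply only unitaries, which we postpone until the end. \emph{All states below are taken before these unitaries.}

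Call $B$ \emph{spread} if $|c_B(y)|\ge n/50$ for every $y\ne0$. Let $k_0\defeq\lceil n/10\rceil$. Hoeffding's inequality for sampling without replacement gives
\begin{align}\label{eq:spread}
\Pr[A_{k_0}\text{ is not spread}]\le2^re^{-0.08k_0}\le e^{-n/1000}.
\end{align}

\subsection{Local Bases and Guessing}
A \emph{frame} on $B$ is a product unitary $U=\bigotimes_{v\in B}U_v$. Measuring in the frame $W$ means measuring in the basis $\{W\ket x\}$. The diagonal entries of a $2\times2$ unitary have equal moduli, as do its off-diagonal entries. Hence measuring $U\ket x$ in the frame $W$ gives $x+\nu$, where $\nu$ has a product distribution $\mu_{U,W}$ that does not depend on $x$. For $z\in\F^r$, define
\begin{align}\label{eq:delta}
\Delta_B(U,W;z)\defeq\mathbb E\,|\nu+c_B(z)|=\sum_{v\in B}\left(1-|\bra{c_v(z)}W_v^\dagger U_v\ket0|^2\right).
\end{align}
Thus measuring $U\ket{c_B(y)}$ in the frame $W$ gives $c_B(y+z)$ with $\Delta_B(U,W;z)$ bit errors on average. Set $\lambda\defeq s+4$. For spread $B$, let $\Pi^U$ be the rank-$2^r$ projector onto the span of the vectors $U\ket{c_B(y)}$.

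\begin{lemma}\label{lem:list}
Let $B$ be spread, and let $P$ be a projector on $B$ of rank at most $2^{r+s}$. Call a frame $U$ heavy if $\Tr(P\Pi^U)\ge2^{r-1}$. There is a list $\mathcal L$ of at most $2^{s+3}$ frames such that every heavy $U$ satisfies $\Delta_B(U,W;z)\le\lambda$ for some $W\in\mathcal L$ and $z\in\F^r$.
\end{lemma}

\begin{proof}
Let $W^{(1)},\ldots,W^{(N)}$ be heavy frames whose projectors have pairwise trace inner products at most $2^{r-s-3}$. Applying the Cauchy--Schwarz inequality to $P$ and $\sum_j\Pi^{W^{(j)}}$ gives
\begin{align}
(N2^{r-1})^2\le2^{r+s}\left(N2^r+N^22^{r-s-3}\right),
\end{align}
so $N\le2^{s+3}$. Let $\mathcal L$ be a maximal such family. For every heavy $U$, some $W\in\mathcal L$ then satisfies
\begin{align}\label{eq:mass}
2^{-s-3}<2^{-r}\Tr(\Pi^U\Pi^W)=\sum_z\mu_{U,W}(c_B(z)).
\end{align}
Any product distribution on bits satisfies $\mu(x)\mu(x')\le4^{-|x+x'|}$. Since $B$ is spread, all terms in \eqref{eq:mass} except a largest one are at most $2^{-n/50}$. Together they contribute at most $2^{-n/100}\le2^{-s-4}$. Hence $\mu_{U,W}(c_B(z))\ge2^{-\lambda}$ for some $z$. If $p_v$ denotes the summand in \eqref{eq:delta}, this probability is $\prod_v(1-p_v)\le e^{-\Delta_B(U,W;z)}$, which proves the claim.
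\end{proof}

We also need a bound on guessing from a small quantum memory. Its proof, in Appendix~\ref{app:guess}, follows the method of \cite{bk,kt}.

\begin{lemma}\label{lem:guess}
Let $\{\sigma_y\}$ be finitely many positive semidefinite operators on a space of dimension $D$, with $\sum_y\Tr\sigma_y\le1$ and $\Tr\sigma_y\le p$ for all $y$. Let $f$ be a random function with $\Pr[f(y)=f(y')]\le\delta$ whenever $y\ne y'$. For each $f$, let $M^f_x\ge0$ satisfy $\sum_xM^f_x\le I$. Then
\begin{align}
\mathbb E_f\sum_y\Tr\big(M^f_{f(y)}\sigma_y\big)\le\sqrt{Dp+\delta}.
\end{align}
\end{lemma}

\subsection{The Cost of a Window}
Set $t\defeq6400\lambda$. A \emph{window} consists of the arrivals $k+1,\ldots,k+\ell+t$, where $k\ge k_0$ and $k+\ell+t\le n/5$.

\begin{lemma}\label{lem:window}
Fix a window and a history $h$ through the processing of arrival $k$ in which $A_k$ is spread. Conditioned on $h$, the probability that the branch is good and uses at most $r/100$ two-qubit gates in the window is at most $1/16$.
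\end{lemma}

\begin{proof}
All probabilities are conditioned on $h$. Let $A=A_k$ and $A'=A_{k+\ell+t}$. Let $T$ be the ordered list of the last $t$ users of the window, none of whom is revealed by $h$. Let $E$ be the switch register at $h$, padded with idle qubits to size $r+s$. Write $h'$ for the history at the end of the window and $\ket{\chi'}$ for the corresponding state.

Let $P$ project onto the support of the state of $A$ at $h$, and let $P'$ project onto the support of $\chi'_{A'}$. Both have rank at most $2^{r+s}$. Lemma~\ref{lem:list} gives a list $\mathcal L$ of frames on $A$, determined by $h$, and a list $\mathcal L'$ of frames on $A'$, determined by $h'$.

\emph{Step 1: A test for each pair of frames.}
For $W\in\mathcal L$, measure $A$ in the frame $W$ and decode the outcome to a nearest word $c_A(Y)$, with a fixed rule for ties. Let $H_W$ be the set of values that $Y$ takes with probability greater than $2^{5-r}$ in the state at $h$. Then $|H_W|\le2^{r-5}$.

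For $W'\in\mathcal L'$, at most one $\zeta\in\F^r$ satisfies
\begin{align}\label{eq:zeta}
\Delta_A(W',W;\zeta)\le4\lambda.
\end{align}
Indeed, two solutions would satisfy $|c_A(\zeta_1+\zeta_2)|\le8\lambda<n/50$. Let $\zeta=\zeta(W,W')$ be the solution, or $0$ if there is none. The test obtains $Y$ as above and measures $T$ in the frame $W'$, with outcome $x_T$. It accepts if
\begin{align}\label{eq:test}
Y\notin H_W\qquad\text{and}\qquad|x_T+c_T(Y+\zeta)|\le32\lambda.
\end{align}
Let $Q_{W,W'}$ be its accepting projector, and set
\begin{align}
\beta(h',W)\defeq\sum_{W'\in\mathcal L'}\bra{\chi'}Q_{W,W'}\ket{\chi'}.
\end{align}

\emph{Step 2: Every good branch passes some test with constant probability.}
Consider a good branch extending $h'$. Let $\ket\omega$ be its final state, and let $U^\dagger$ be the product unitary that the users then apply. We have $|\bra\psi U^\dagger\ket\omega|^2\ge2/3$. No operation acts on $A$ after $h$ or on $A'$ after $h'$, so $P\ket\omega=P'\ket\omega=\ket\omega$. By \eqref{eq:support} and \eqref{eq:marginal}, the restrictions of $U$ are heavy for $P$ and for $P'$. Thus there are $W\in\mathcal L$, $W'\in\mathcal L'$ and $z,z'$ with
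\begin{align}
\Delta_A(U,W;z)\le\lambda,\qquad\Delta_{A'}(U,W';z')\le\lambda.
\end{align}
Each summand in \eqref{eq:delta} is a squared trace distance. Apply the triangle inequality to $W_v\ket{c_v(z)}$, $U_v\ket0$ and $W'_v\ket{c_v(z')}$, use $(a+b)^2\le2a^2+2b^2$, and sum over $v\in A$. This shows that $z+z'$ satisfies \eqref{eq:zeta}, so $\zeta=z+z'$.

Now apply the test to $U\ket\psi$. By \eqref{eq:marginal}, we may regard $A'$ as being in the state $U\ket{c_{A'}(y)}$ with $y$ uniform. Markov's inequality gives
\begin{align}
\Pr[Y\ne y+z]\le100\lambda/n,\qquad\Pr\big[|x_T+c_T(y+z')|>32\lambda\big]\le1/32.
\end{align}
Also, $\Pr[y+z\in H_W]\le1/32$. The test therefore rejects $U\ket\psi$ with probability at most $1/8$. Consequently,
\begin{align}
\sqrt{2/3}\le|\bra\psi U^\dagger\ket\omega|\le\|Q_{W,W'}\ket\omega\|+\sqrt{1/8},
\end{align}
which gives $\bra\omega Q_{W,W'}\ket\omega\ge1/5$. The average of $\omega_{A'}$ over all branches extending $h'$ is $\chi'_{A'}$. Hence
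\begin{align}\label{eq:goodtest}
\Pr[\text{good}\mid h']\le5\sum_{W\in\mathcal L}\beta(h',W).
\end{align}

\emph{Step 3: A good branch with few gates touches few qubits.}
A qubit of $E$ is \emph{touched} if it takes part in a two-qubit gate or is measured during the window. Discarded qubits count as measured. Call $h'$ \emph{light} if at most $r/50+s$ qubits are touched.

Suppose that $j$ qubits of $E$ are measured in the window before taking part in any of its two-qubit gates. Along the branch, these qubits are projected onto a product state, so the final Schmidt rank across $A|\bar A$ is at most $2^{r+s-j}$. Since $\|\psi_A\|_\infty=2^{-r}$, \eqref{eq:support} bounds the squared overlap with the target by $2^{s-j}$. A good branch thus has $j\le s$. If it also uses at most $r/100$ two-qubit gates in the window, then $h'$ is light.

\emph{Step 4: Light histories rarely pass a test.}
Fix $W\in\mathcal L$ and a set $J\subseteq E$ of $t$ qubits. Measure $Y$ already at $h$; this commutes with all operations in the window. For $y\notin H_W$, let $\sigma_y$ be the unnormalized state of $E\setminus J$ for the outcome $Y=y$. For $y\in H_W$, set $\sigma_y=0$.

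We apply Lemma~\ref{lem:guess} with $f=c_T$, $D=2^{r+s-t}$ and $p=2^{5-r}$. For $y\ne y'$, the word $c(y+y')$ has weight at least $0.4n$, and at most $n/5$ users precede each member of $T$. Given the earlier arrivals, each member of $T$ therefore lies in the support of this word with probability at least $1/5$. We may take $\delta=0.8^t$.

A guesser who holds $E\setminus J$ and is given $T$ can try to find $c_T(Y)$ as follows. It samples the rest of the arrival order and simulates the window, preparing the new Bell pairs itself. It skips single-qubit unitaries on $J$ and aborts if a qubit of $J$ is about to be touched. Next it picks $W'\in\mathcal L'$ uniformly, aborting if the list is empty, and measures $T$ in that frame. Its guess is $x_T+c_T(\zeta)+\eta$, where $\eta$ is uniform among vectors of weight at most $32\lambda=t/200$. There are at most $2^{tH_2(1/200)}\le1.05^t$ such vectors, where $H_2$ is the binary entropy.

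On histories that do not touch $J$, the simulation has the correct joint distribution of $h'$, $Y$ and $x_T$. Whenever \eqref{eq:test} holds, one choice of $\eta$ makes the guess correct. Lemma~\ref{lem:guess} thus yields
\begin{align}\label{eq:erasure}
2^{-s-3}\,1.05^{-t}\ \mathbb E\big[\mathbf 1_{\{J\text{ untouched}\}}\,\beta(h',W)\big]\le\sqrt{2^{s+5-t}+0.8^t}\le2^{s+3}\,0.9^t.
\end{align}
For a light $h'$, a uniformly random $J$ is untouched with probability at least
\begin{align}
\left(\frac{0.98r-t}{r+s}\right)^t\ge0.97^t,
\end{align}
because $s,t=O(\log n)$ and $r\ge n^\alpha$. Average \eqref{eq:erasure} over $J$, sum over $W\in\mathcal L$, and use \eqref{eq:goodtest}. We obtain
\begin{align}
\Pr[\text{good and light}]\le5\cdot2^{3s+9}\left(\frac{1.05\cdot0.9}{0.97}\right)^t\le5\cdot2^{3s+9}\,0.98^{6400(s+4)}\le\frac1{16}.
\end{align}
Together with Step~3, this proves the lemma.
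\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gates}]
If $s+\ell+1\ge\log n$, apply Lemma~\ref{lem:count}. Otherwise, \eqref{eq:good}, \eqref{eq:spread} and Lemma~\ref{lem:window} show that each window uses more than $r/100$ two-qubit gates with probability at least $1/4-1/16-e^{-n/1000}\ge1/8$. There are $\Omega(n/(s+\ell+1))$ disjoint windows. Summing their expected costs gives the bound.
\end{proof}

\section{Illustrative Example}\label{sec:example}
Consider the four-user Smolin state \cite{smolin}, with $S=\langle XXXX,ZZZZ\rangle$. Here $e_A=|A|\bmod2$, and by symmetry we may take $\pi=(1,2,3,4)$.

\paragraph{User 1.} The mirrors are $X_{m_1}$ and $Z_{m_1}$. No nonidentity Pauli operator commutes with both, so the switch keeps $m_1$.

\paragraph{User 2.} The mirrors become $X_{m_1}X_{m_2}$ and $Z_{m_1}Z_{m_2}$. With $M=X_{m_1}X_{m_2}$, the switch applies $\CX_{m_1\to m_2}$ and measures $X_{m_1}$, obtaining $\xi_1$. The mirrors are now $\xi_1$ and $Z_{m_2}$. It then measures $Z_{m_2}$, obtaining $\xi_2$. Its memory is empty, although purifying the target's reduced state on these two users would take two qubits.

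\paragraph{Users 3 and 4.} The same steps give outcomes $\xi_3$ and $\xi_4$. The generators have eigenvalues $\xi_1\xi_3$ and $\xi_2\xi_4$, and the random correction produces $\rho_S$. The protocol uses two CX gates, and its memory profile is $1,0,1,0$.

\section{Performance Evaluation}
\subsection{Comparison of Switch Memory}
For graph states, Algorithm~\ref{alg:online} has the same memory profile as the protocol of \cite{hu}. It inherits the advantages over Piecemaker and Factory proved there, and lowers the classical time bound from $O(n^4)$ to $O(n^3)$.

For a mixed target, one could fix a pure state in the code space, distribute it, and randomize it afterwards. This can be far from optimal. Take $n/4$ copies of the Smolin state, and let $V_j$ contain the $j$th user of each copy. Then
\begin{align}
e_{V_1\cup V_2}=e_{V_1\cup V_3}=0.
\end{align}
Every nonidentity Pauli operator on $V_j$ anticommutes with a generator. Hence each pure code state is maximally mixed on $V_j$. Weak monotonicity of the von Neumann entropy $H$ gives
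\begin{align}
H(V_1V_2)+H(V_1V_3)\ge H(V_2)+H(V_3)=n/2.
\end{align}
One of these two cuts has Schmidt rank at least $2^{n/4}$. Exact distribution of the fixed pure state therefore requires at least $n/4$ persistent qubits at a stage where Algorithm~\ref{alg:online} holds none.

\subsection{Comparison of Gate Counts}
Every stabilizer target has width at most $\lfloor n/2\rfloor$. Theorems~\ref{thm:block} and~\ref{thm:gates} thus give the following result.

\begin{corollary}
Uniformly in $s,\ell\ge0$, the optimal number of two-qubit gates with slack $s$ and lookahead $\ell$, for a worst-case $n$-user stabilizer target, is
\begin{align}
\Theta\!\left(\frac{n^2}{\min\{s+\ell+1,\ \log n\}}\right).
\end{align}
This holds for exact Clifford protocols under worst-case arrival orders. It also holds for the expected cost of general protocols with error at most $1/4$ under a uniformly random order.
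\end{corollary}

At $s=\ell=0$, the worst-case gate count of Algorithm~\ref{alg:online} is optimal up to a constant factor. In particular, no implementation of the protocol of \cite{hu} can use $o(n^2)$ two-qubit gates on all graphs. An online switch matches the $O(n^2/\log n)$ worst-case gate count of Factory if and only if it has $\Omega(\log n)$ spare qubits. Logarithmic lookahead achieves the same count with no spare qubits.

\section{Conclusion}
We showed that the minimum persistent switch memory for any pure or mixed stabilizer target is $e_A$, for every error below $1/2$, and attained it online in cubic classical time. We also determined, up to constant factors, how the worst-case number of two-qubit gates falls with spare memory and lookahead.

The gate bounds match for width at least a fixed positive power of $n$, and their constants have not been optimized. The tradeoff for smaller widths, and for switches with restricted qubit connectivity, is not settled here.

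\appendix
\section*{Appendix}
\section{Classical Running Time}\label{app:time}
Store a binary matrix $\mathsf M$ with two columns for each $m_v$. Its first $d$ rows are the mirrors. For each $v$, two further rows represent $X_{m_v}$ and $Z_{m_v}$ if $m_v\notin E$, and are zero otherwise. After exchanging the $X$ and $Z$ coordinates, the kernel of $\mathsf M$ is $\mathcal N$. We also store invertible matrices $L,R$ and the product $L\mathsf MR$, which we keep in row echelon form. Initialization takes $O(n^3)$ time. Each vector of a kernel basis can be found by back substitution and multiplication by $R$ in $O(n^2)$ time.

A one- or two-qubit Clifford gate replaces $\mathsf M$ by $\mathsf MC$, where $C$ acts on at most four coordinates. Replacing $R$ by $C^{-1}R$ keeps the echelon matrix unchanged. These updates and the changes of the mirror signs take $O(n)$ time.

Adding or removing a qubit changes two columns and two extra rows of $\mathsf M$, which amounts to $O(1)$ rank-one updates. An update by $ab^T$ adds $(La)(b^TR)$ to the echelon matrix. Take the last row in the support of $La$ and add it to the other rows in that support. This cancels the perturbation in those rows and restores their former leading positions, with zero rows becoming zero again. Reduce the one remaining row against the others and move it into position. Record all row operations in $L$. The cost is $O(n^2)$.

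There are $n$ arrivals, $n$ releases and $O(n^2)$ gates. The final correction is a random solution of one binary linear system. Algorithm~\ref{alg:online} therefore takes $O(n^3)$ time.

For Lemma~\ref{lem:concentrate}, simulate the arrivals of $B$ on a copy of these matrices, without releases. The old mirrors span $\F^{2|E|}$, so the resulting space $\mathcal N$ has dimension at most $2b$. Its restriction to the old register is the symplectic complement of $\mathcal W$. Indeed, a linear functional on $S$ vanishes on the elements that are trivial on $B$ exactly when it is given by commutation with a Pauli operator on $B$. This computation takes $O(bn^2)$ time per block, and grouping the types takes no longer. The protocol of Theorem~\ref{thm:block} thus also takes $O(n^3)$ time.

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}
We use Warren's theorem \cite{warren}: if $K\ge\kappa$, then $K$ real polynomials of degree at most $D$ in $\kappa$ variables take at most $(4eDK/\kappa)^\kappa$ sign patterns in $\{+,-\}^K$.

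There are at least $2^{r(n-r)}$ subspaces $C\subseteq\F^n$ of dimension $r$. The code states of $C$ and $C'$ have inner product $|C\cap C'|/2^r$. For fixed $C$, at most $2^{r+n}$ choices of $C'$ satisfy $\dim(C\cap C')\ge r-1$. Greedy selection gives a family $\mathcal C$, with $2^{nr/2}\le|\mathcal C|\le2^{n^2}$, whose states have pairwise inner products at most $1/4$.

Suppose each of these states has a protocol with error at most $1/4$ and expected gate count at most $\gamma/5$. We may assume that $\gamma$ is a positive integer and $\gamma\le n^2$. By \eqref{eq:good} and Markov's inequality, each protocol has a good branch with at most $\gamma$ two-qubit gates. Let $\ket{\omega_C}$ be its output, including the users' operations. For $C\ne C'$, the triangle inequality for angles gives
\begin{align}
\arccos|\braket{\omega_C|\omega_{C'}}|\ge\arccos\tfrac14-2\arccos\sqrt{2/3}>0.08.
\end{align}
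Let $G$ be a standard Gaussian vector in the real space of Hermitian matrices. The numbers $\bra{\omega_C}G\ket{\omega_C}$ and $\bra{\omega_{C'}}G\ket{\omega_{C'}}$ are almost surely nonzero. They have opposite signs with probability $\arccos(|\braket{\omega_C|\omega_{C'}}|^2)/\pi$, which is bounded below by a positive constant. A union bound gives $K=O(n^2)$ matrices $G_1,\ldots,G_K$ on which all the $\ket{\omega_C}$ have distinct sign patterns.

Up to a nonzero scalar, each branch output has the following form. Start with the $n$ Bell pairs and $2\gamma$ ancillas in $\ket0$. Apply $\gamma$ complex $4\times4$ matrices to pairs of switch qubits, then one complex $2\times2$ matrix to each qubit. Finally, contract all switch qubits with $\bra0$. Single-qubit gates and measurement projectors are absorbed into these matrices, and ancillas that never interact contribute only scalars.

There are at most $(n+2\gamma)^{2\gamma}$ choices of the pairs. For each choice, the unnormalized values $\bra\omega G_j\ket\omega$ are real polynomials in $\kappa=48\gamma+16n$ variables, of degree at most $\kappa$. We may enlarge $K$ so that $\kappa\le K=O(n^2)$. Warren's theorem gives
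\begin{align}
2^{nr/2}\le|\mathcal C|\le(n+2\gamma)^{2\gamma}(4eK)^\kappa=2^{O((n+\gamma)\log n)}.
\end{align}
Since $r\ge n^\alpha$, this forces $\gamma=\Omega(nr/\log n)$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:guess}}\label{app:guess}
Let $\bar\sigma\defeq\sum_y\sigma_y$, and compress all operators to its support. Define
\begin{align}
w_{yy'}\defeq\Tr\big(\bar\sigma^{-1/2}\sigma_y\bar\sigma^{-1/2}\sigma_{y'}\big)\ge0.
\end{align}
Then $\sum_{y,y'}w_{yy'}=\Tr\bar\sigma\le1$. Since $\sigma_y\le pI$, we also have $\sum_yw_{yy}\le Dp$.

For fixed $f$, put $\tau_x\defeq\sum_{y:f(y)=x}\sigma_y$. Apply the Cauchy--Schwarz inequality to the operators $\bar\sigma^{1/4}M_x^f\bar\sigma^{1/4}$ and $\bar\sigma^{-1/4}\tau_x\bar\sigma^{-1/4}$. This gives
\begin{align}
\Big(\sum_x\Tr(M_x^f\tau_x)\Big)^2\le\Big(\sum_x\Tr\big(\bar\sigma^{1/2}M_x^f\bar\sigma^{1/2}M_x^f\big)\Big)\sum_{y,y':f(y)=f(y')}w_{yy'}.
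\end{align}
The first factor is at most $\sum_x\Tr(\bar\sigma M_x^f)\le1$. The second has expectation at most $Dp+\delta$. Jensen's inequality gives the result.\hfill$\square$

\end{document}
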